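\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\wind}{wind}
\DeclareMathOperator{\Wr}{Wr}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\bT}{\mathbb{T}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\mi}{\mathrm{i}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\numberwithin{equation}{section}
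\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[lemma]{Remark}

\begin{document}

\title{Condition numbers of block Toeplitz matrices with rational symbols: asymptotics for almost all sizes and applications to space-time IgA}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bogoya, B\"ottcher, Ferrari, Grudsky, and Serra-Capizzano proved that the condition numbers of block Toeplitz matrices are bounded or grow at least exponentially, provided the symbol is rational and invertible on the unit circle.
We treat every rational symbol that has no poles on the circle and whose determinant is not identically zero, and we allow fixed perturbations of the two diagonal corners.
On each residue class of a suitable modulus, either the matrices are eventually singular, or the condition numbers equal $\Psi(\omega^n)n^\nu\gamma^n(1+o(1))$ outside a set of sizes $n$ of density zero, where $\Psi$ is a function on a torus.
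A determinant of fixed order decides whether $\gamma=1$.
In that case $\nu$ is an integer between $\max\beta_i$ and $\max\beta_i+\sum\lfloor\beta_i^2/4\rfloor$, the $\beta_i$ being the partial multiplicities of the zeros on the circle.
There are symbols attaining each bound, and $\nu$ can be quadratic in the order of the zero of the determinant.
We also prove the polynomial growth, left open by the above authors, for the pure block Toeplitz matrices associated with $C^1$ cubic splines for the wave and Schr\"odinger equations, in the parameter ranges where it had been observed.
\end{abstract}

\section{Introduction}

Consider a space-time isogeometric (IgA) discretization of the wave equation or of the Schr\"odinger equation,
\[
\partial_t^2U-\Delta_{\boldsymbol x}U=F,\qquad \mi\,\partial_tU-\Delta_{\boldsymbol x}U=F,
\]
on a uniform mesh in time.
After diagonalization in space, one is left with block Toeplitz band matrices whose corners are modified.
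The matrix approach to stability asks whether the condition numbers $\kappa$ of these matrices grow polynomially or exponentially in the number $n$ of time steps.

For scalar symbols, this question was studied in~\cite{AB,BG99}.
A single zero of order $\beta$ on the unit circle $\bT$ leads to growth of order $n^\beta$ or to at least exponential growth, depending on a winding number.
Asymptotic constants for special symbols are given in~\cite{BD,BW}.
For Hermitian nonnegative matrix symbols, see~\cite{Se}.

The closest work on general matrix symbols is that of Bogoya, B\"ottcher, Ferrari, Grudsky, and Serra-Capizzano~\cite{BBFGS}.
Their Theorem~3.1 says that if $A$ is rational and $\det A$ has no zeros on $\bT$, then $\kappa(T_n(A))$ is either bounded or at least $c\e^{\alpha n}$.
It does not determine the rate.
When $\det A$ vanishes on $\bT$, they obtain upper bounds for block triangular matrices and two sufficient conditions for exponential growth.
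They leave open the band matrices that are not block triangular, in particular those of type $(2,2,1)$ produced by $C^1$ cubic splines, as well as the effect of corner perturbations.

We address these questions by reducing the norm of the inverse to the norm of a weighted matrix of fixed order.
Reductions to fixed order are well known for kernels, determinants, and spectra; see~\cite{Wi,De}, the state space method in~\cite{GK}, the boundary matrix in~\cite{CAOV}, and the transfer matrices in~\cite{KS1,KS2}.
The separation of growing and decaying modes is standard for boundary value problems~\cite{HM}, and the passage to integral operators is in the spirit of~\cite{BD,BW}.
What we add are the weights that account exactly for the zeros on $\bT$, and the analysis of the cancellations that these zeros can produce.

\section*{Main novelties}

In the following list, $A$ is rational without poles on $\bT$, and $\det A\not\equiv0$.
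\begin{itemize}
\item Theorem~\ref{th:main} gives the first-order asymptotics of the condition numbers, with or without corner perturbations. The formula holds on each residue class on which the matrices are not eventually singular, outside a set of density zero. In general, neither the classes nor the exceptional set can be avoided.
\item Theorem~\ref{th:dich} extends the dichotomy of~\cite[Theorem~3.1]{BBFGS} to determinants with zeros on $\bT$ and bounds the exponent in the polynomial case. Theorem~\ref{th:all} lists situations without exceptional set.
\item Theorem~\ref{th:sharp} shows that the upper bound for the exponent is attained. It also shows that a single zero of $\det A$ of order $u$ can produce an exponent larger than $u^2/16$, for arbitrarily large $u$ and blocks of size $u$. In the scalar case the exponent is $u$.
\item Theorem~\ref{th:band} treats band matrices in terms of their type. Theorems~\ref{th:wave} and~\ref{th:schr} settle the three pure block Toeplitz families of type $(2,2,1)$ in~\cite{BBFGS}.
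\end{itemize}

Section~\ref{sec:prelim} fixes notation and collects known facts.
The general results are proved in Section~\ref{sec:main}, specialized to band matrices in Section~\ref{sec:band}, and applied in Section~\ref{sec:appl}.
Section~\ref{sec:end} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

\subsection{Infinite and finite block Toeplitz matrices}

Throughout, $A=S/q$, where $S$ is an $N\times N$ matrix polynomial with $\det S\not\equiv0$ and $q$ is a scalar polynomial without zeros on $\bT$.
With the Fourier coefficients $\hat A_j$, put
\[
T(A)=(\hat A_{j-l})_{j,l=0}^\infty,\quad T_n(A)=(\hat A_{j-l})_{j,l=0}^{n-1},\quad \tilde A(t)=A(1/t),\quad A_\theta(t)=A(\theta t).
\]
If $\det A$ has no zeros on $\bT$, then $T(A)$ is Fredholm on $\ell^2$ of index $-\wind(\det A)$.

Let $P_n$ retain the first $n$ blocks of a sequence, and let $W_n$ retain them in reverse order.
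We study
\begin{equation}\label{eq:M}
M_n=T_n(A)+P_nC_1P_n+W_nC_2W_n,
\end{equation}
where $C_1,C_2$ are fixed infinite matrices with finitely many nonzero entries.
Norms are spectral norms, $\kappa(M)=\|M\|\,\|M^{-1}\|$, and $\kappa(M)=\infty$ if $M$ is singular.
We write $a_n\asymp b_n$ if $a_n/b_n$ stays between two positive constants for all large $n$ under consideration.
Nothing is lost by excluding $\det S\equiv0$: in that case a shifted polynomial null vector of $S$ lies in $\ker M_n$ for all large $n$.

The sequence $\{M_n\}$ is \emph{stable} if $\limsup\kappa(M_n)<\infty$.
We need the following result; see~\cite[Chapters 3 and 6]{BS} and~\cite{HRS}.

\begin{theorem}\label{th:known}
The norms $\|M_n\|$ converge to a limit which is at least $\|A\|_\infty$.
The sequence $\{M_n\}$ is stable if and only if $T(A)+C_1$ and $T(\tilde A)+C_2$ are invertible, and then $\|M_n^{-1}\|$ converges as well.
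\end{theorem}

\subsection{The zeros of the determinant}

Let $z_1,\dots,z_d$ be the nonzero zeros of $\det S$, repeated according to multiplicity.
The \emph{partial multiplicities} at $t_0\in\bT$ are the positive orders of vanishing at $t_0$ of the diagonal entries of the Smith form of $S$.
List those of all points of $\bT$ together as $\beta_1,\dots,\beta_r$, and put
\[
u=\sum_{i=1}^r\beta_i,\qquad \beta=\max_i\beta_i,\qquad D=\sum_{i=1}^r\Big\lfloor\frac{\beta_i^2}{4}\Big\rfloor .
\]
Thus $u$ counts the zeros of $\det A$ on $\bT$, and $\beta$ is the highest order of a pole of $A^{-1}$ on $\bT$.
If $r=0$, all three numbers are zero.
We also put
\[
G=G(A)=\exp\frac1{2\pi}\int_0^{2\pi}\log|\det A(\e^{\mi x})|\,dx,\qquad \mu=-\wind(\det A_\theta),
\]
where $\theta<1$ is sufficiently close to $1$.

The numbers $z_j/|z_j|$ generate a subgroup of $\bT$.
It is the direct product of the group of $Q$th roots of unity, for some $Q\ge1$, and a free abelian group with a basis $\omega_1,\dots,\omega_p$.
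We write $\omega^n=(\omega_1^n,\dots,\omega_p^n)\in\bT^p$, where $\bT^0$ is a point.
By a \emph{class} we mean a residue class of positive integers modulo $Q$.
By Weyl's theorem, $\omega^n$ is equidistributed in $\bT^p$ along every class.

\subsection{Exponential polynomials}

By an \emph{exponential polynomial} we mean a sequence which for large $n$ is a finite sum $f(n)=\sum_\lambda p_\lambda(n)\lambda^n$, with polynomials $p_\lambda$ and with bases $\lambda$ in the multiplicative group generated by the $z_j$.

\begin{lemma}\label{lm:exp}
Let $f$ be an exponential polynomial which is not eventually zero on the class $\cN$.
Then $f$ has only finitely many zeros in $\cN$, and
\[
f(n)=n^j\gamma^n\big(\tau(\omega^n)+o(1)\big)\qquad(n\in\cN),
\]
where $j\ge0$ is an integer, $\gamma$ is the modulus of one of the bases, and $\tau\not\equiv0$ is a trigonometric polynomial on $\bT^p$.
If the $z_j$ and the coefficients of the $p_\lambda$ are algebraic numbers, then $|f(n)|^{1/n}\to\gamma$ along $\cN$.
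\end{lemma}

\begin{proof}
Write $\lambda=\eta\lambda'$ with $\eta^Q=1$ and $\lambda'=|\lambda|\omega_1^{e_1}\cdots\omega_p^{e_p}$.
Since $\eta^n$ is constant on $\cN$, we may collect the terms with equal $\lambda'$.
Selecting among the surviving terms first the largest $|\lambda'|$ and then the largest power of $n$ gives the formula.

No quotient of two distinct $\lambda'$ is a root of unity.
Hence $f$ restricted to $\cN$ is a nondegenerate linear recurrence sequence, and it has finitely many zeros by the Skolem--Mahler--Lech theorem~\cite{EPSW}.

For the last claim we use a theorem of Evertse and of van der Poorten and Schlickewei, proved in full in~\cite[Appendix]{FH}.
It says that a nondegenerate linear recurrence sequence $(f_l)$ in a number field, whose bases are algebraic integers of largest modulus $\gamma_*>1$, satisfies $|f_l|\ge\gamma_*^{l(1-\eps)}$ for each $\eps>0$ and all large $l$.
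Apply this to $k^nf(n)$, $n\in\cN$, with a suitable positive integer $k$.
\end{proof}

\section{Theoretical results}\label{sec:main}

\subsection{Reduction to a matrix of fixed order}

We first turn $M_n$ into a boundary value problem for three decoupled recursions.
The passage from rational symbols to band matrices goes back to~\cite{Di}.

\begin{lemma}\label{lm:model}
There are an integer $w\ge1$, square matrices $J_-,J,J_+$ of orders $wN+\mu-u$, $u$, $wN-\mu$, and correspondingly partitioned $wN\times2wN$ matrices $L=(L_-,L_0,L_+)$ and $R=(R_-,R_0,R_+)$ with the following properties.
\begin{enumerate}[(a)]
\item $J=\bigoplus_{i=1}^r\lambda_i\exp\mathsf N_i$, where $\mathsf N_i$ is the upper nilpotent Jordan block of order $\beta_i$ and $1/\lambda_i\in\bT$ is the zero to which $\beta_i$ belongs. The nonzero eigenvalues of $J_-$ are the $1/z_j$ with $|z_j|>1$. Those of $J_+$ are the $z_j$ with $|z_j|<1$.
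\item Let $\cA_n$ map $y=(y_j^-,y_j^0,y_j^+)_{j=0}^n$ to $(g_L,f_1,\dots,f_n,g_R)$, where
\[
g_L=Ly_0,\quad g_R=Ry_n,\quad
f_j=\big(y_j^--J_-y_{j-1}^-,\ y_j^0-Jy_{j-1}^0,\ y_{j-1}^+-J_+y_j^+\big).
\]
For large $n$, we have $|\det\cA_n|=c\,G^{-n}|\det M_{n+2w}|$ with a constant $c>0$.
\item When the inverses exist, $\|\cA_n^{-1}\|\asymp\|M_{n+2w}^{-1}\|$ and $M_{n+2w}^{-1}=\cX_n\cA_n^{-1}\cY_n$. Here $\cX_n,\cY_n$ are Toeplitz band matrices with fixed rectangular blocks and fixed modifications in the two corners.
\end{enumerate}
If $S,q,C_1,C_2$ have algebraic coefficients, then $J_\pm,J,L,R$ can be chosen with algebraic entries.
\end{lemma}

\begin{proof}
Let $q_+(t)=\prod(1-t/\zeta)$ and $q_-(t)=\prod(1-\zeta/t)$, where $\zeta$ runs over the zeros of $q$ outside and inside $\bT$, respectively.
By partial fractions, $A=U_+/q_++U_-/q_-$ with matrix polynomials $U_\pm$ in $t^{\pm1}$.
Therefore
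\[
T_n(q_+I)T_n(A)T_n(q_-I)=T_n(U_+)T_n(q_-I)+T_n(q_+I)T_n(U_-).
\]
The right-hand side differs from $T_n(B)$, where $B=q_+q_-A$, only in a fixed upper left corner.
Note that $B$ is $S$ times a constant and a power of $t$.
Thus, for large $n$, the matrix $M_n'=T_n(q_+I)M_nT_n(q_-I)$ has the form~\eqref{eq:M} with a symbol $B=\sum_{|l|\le w}B_lt^l$.
We take $w$ so large that its corner terms have at most $w\times w$ blocks.
The matrices $T_n(q_\pm I)$ have determinant $1$, and they and their inverses are uniformly bounded.
The symbols $A$ and $B$ have the same $\beta_i$, $G$, and $\mu$.

Let $M'_{n+2w}$ act on $x=(x_0,\dots,x_{n+2w-1})$, and put $X_j=(X_{j,l})_{l=0}^{2w-1}$ with $X_{j,l}=x_{j+l}$ for $0\le j\le n$.
The first $w$ block rows involve only $X_0$, and the last $w$ involve only $X_n$.
The others are
\begin{equation}\label{eq:rows}
B_wX_{j-1,0}+\sum_{l=0}^{2w-1}B_{w-1-l}X_{j,l}\qquad(1\le j\le n).
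\end{equation}
Now regard the $X_j$ as independent variables, and append the rows $\delta_{j,l}=X_{j,l}-X_{j-1,l+1}$ for $1\le j\le n$ and $0\le l\le2w-2$.
Define $x_j=X_{j,0}$ for $j<n$ and $x_{n+l}=X_{n,l}$.
Then $X_{j,l}-x_{j+l}$ is, up to sign, a sum of fewer than $2w$ neighboring $\delta$'s.
So $X\mapsto(x,\delta)$ has determinant $\pm1$ and is uniformly bounded together with its inverse.
In the coordinates $(x,\delta)$, the enlarged system is
$\left(\begin{smallmatrix}M'_{n+2w}&*\\0&I\end{smallmatrix}\right)$
with a uniformly bounded block $*$.

For fixed $j$, write~\eqref{eq:rows} and the $\delta_{j,l}$ together as $EX_j-FX_{j-1}$.
In the pencil $E-tF$, the appended rows read $Y_l-tY_{l+1}$.
Using them to eliminate $Y_0,\dots,Y_{2w-2}$ turns $E-tF$ into $\diag(t^wB(t),I)$ by polynomial transformations of determinant $\pm1$.
The Weierstrass canonical form of this regular pencil provides invertible matrices $U,V$ such that
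\[
U(E-tF)V=\diag(I-tJ_-,\ I-tJ,\ tI-J_+),
\]
with $J_\pm,J$ as in (a).
The order of $J_+$ is the number of zeros of $\det(t^wB)$ in $|t|<1$, which is $wN-\mu$.
Taking geometric means of the moduli of the determinants over $\bT$ gives $|\det U\det V|\,G=1$.

Substitute $X_j=Vy_j$ and multiply each $EX_j-FX_{j-1}$ by $U$.
The result is $\cA_n$, and (b) and (c) follow.
The matrix $\cY_n$ applies $T_{n+2w}(q_+I)$, inserts $\delta=0$, and applies $U$.
The matrix $\cX_n$ applies $V$, reads off $x$, and applies $T_{n+2w}(q_-I)$.
For algebraic data, all these steps can be carried out over the algebraic numbers.
\end{proof}

A shift of $n$ merely relabels the classes and changes constants and torus functions in an obvious way.
In the proofs of Subsections~3.1--3.3 we therefore write $M_n$ for $M_{n+2w}$.

Label the coordinates of $\bC^u$ by the pairs $(i,a)$ with $0\le a<\beta_i$.
Let $H$ and $H'$ be the diagonal matrices with the entries
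\[
h_{(i,a)}=a+\tfrac12,\qquad h'_{(i,a)}=\beta_i-a-\tfrac12 .
\]
In the $i$th block, the entry $(a,b)$ of $J^n$ is $\lambda_i^nn^{b-a}/(b-a)!$ for $b\ge a$ and zero otherwise.
Put
\[
\cB_n=\begin{pmatrix}L_-&L_0&L_+J_+^n\\R_-J_-^n&R_0J^n&R_+\end{pmatrix},\qquad
Z_n=\diag(I,n^H,I)\,\cB_n^{-1}\begin{pmatrix}I&0&0\\0&I&R_0n^{H'}\end{pmatrix}.
\]

\begin{lemma}\label{lm:key}
We have $|\det\cB_n|=|\det\cA_n|$.
For the $n$ for which this number is nonzero,
\begin{equation}\label{eq:key}
\kappa(M_{n+2w})\asymp n^\beta+\|Z_n\|.
\end{equation}
Suppose that, along a sequence of such $n$, we have $a_n\to\infty$ and that $n^\beta/a_n$, $Z_n/a_n$, and all $\lambda_i^n$ converge.
Then $\kappa(M_{n+2w})/a_n$ converges along this sequence.
\end{lemma}

\begin{proof}
Put $\xi=(y_0^-,y_0^0,y_n^+)$.
After reordering, the map $y\mapsto(f,\xi)$ is triangular with unit diagonal.
Its inverse is $y=\cG_nf+\Phi_n\xi$, where
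\begin{align*}
(\cG_nf)_j&=\Big(\sum_{l\le j}J_-^{j-l}f_l^-,\ \sum_{l\le j}J^{j-l}f_l^0,\ \sum_{l>j}J_+^{l-j-1}f_l^+\Big),\\
(\Phi_n\xi)_j&=\big(J_-^j\xi^-,\ J^j\xi^0,\ J_+^{n-j}\xi^+\big).
\end{align*}
In the coordinates $(f,\xi)$, the matrix $\cA_n$ is block triangular with diagonal blocks $I$ and $\cB_n$.
This proves the first claim.
Solving for $\xi$ gives
\begin{equation}\label{eq:inv}
\cA_n^{-1}=\cG_n+\hat\Phi_nZ_n\Theta_n,
\end{equation}
where $\hat\Phi_n=\Phi_n\diag(I,n^{-H},I)$ and
\[
\Theta_n(g_L,f,g_R)=\big(g_L-L_+(\cG_nf)_0^+,\ g_R-R_-(\cG_nf)_n^-,\ -n^{-H'}(\cG_nf)_n^0\big).
\]

Consider vectors $(v_j)_{j=0}^{n+c}$ depending on $n$, with $c$ fixed and with components in a fixed finite-dimensional space; we pad $g_L,g_R$ with zeros.
Call such a family a \emph{profile} if, up to an error of norm $o(1)$, it is a fixed finite sum of vectors of the three kinds
\[
(b_j)_j,\qquad (b_{n+c-j})_j,\qquad \big(n^{-1/2}\lambda^j\varphi(j/n)\big)_j,
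\]
with $b\in\ell^2$, $\lambda\in\bT$, and a vector polynomial $\varphi$.
The inner product of two profiles converges.
Indeed, vectors of different kinds are asymptotically orthogonal, and by summation by parts so are vectors of the third kind with different $\lambda$.
The remaining inner products are partial sums of convergent series or Riemann sums.
The matrices $\cX_n$ and $\cY_n^*$ map each kind to the same kind up to $o(1)$, so they map profiles to profiles.

The columns of $\hat\Phi_n$ belonging to $\xi^-$ and $\xi^+$ are of the first and second kind, and they contain unit vectors at $j=0$ and $j=n$, respectively.
Up to $o(1)$, the column $(i,a)$ is
\[
\big(n^{-1/2}\lambda_i^j(j/n)^a\,e_{(i,0)}/a!\big)_j .
\]
Similarly, the first two groups of columns of $\Theta_n^*$ are of the first and second kind, and they contain the unit vectors of $g_L$ and $g_R$.
Up to $o(1)$ and a factor $\bar\lambda_i^n$, the column $(i,a)$ of $\Theta_n^*$ is a nonzero constant multiple of
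\[
\big(n^{-1/2}\lambda_i^j(1-j/n)^{\beta_i-1-a}\,e_{(i,\beta_i-1)}\big)_j .
\]
In both families the limiting Gram matrix of the profiles is positive definite.
Hence $\|\hat\Phi_nZ_n\Theta_n\|\asymp\|Z_n\|$.

Clearly $\|\cG_n\|=O(n^\beta)$.
By~\eqref{eq:inv}, estimate~\eqref{eq:key} will follow once we know that $\|\cA_n^{-1}\|\ge cn^\beta$.
This is trivial for $\beta=0$.
Otherwise take a block with $\beta_i=\beta$ and a basis in which it equals $\lambda_i(I+\mathsf N_i)$.
Let $s_j=\chi(j/n)$ with $0\ne\chi\in C_c^\infty(0,1)$, and let $\nabla$ be the forward difference.
Put $y_j=\lambda_i^j(s_j,\nabla s_j,\dots,\nabla^{\beta-1}s_j)$ in this block and zero elsewhere.
For large $n$, the only nonzero entries of $\cA_ny$ are the numbers $\lambda_i^j\nabla^\beta s_{j-1}=O(n^{-\beta})$, whereas $\|y\|\asymp n^{1/2}$.
This proves~\eqref{eq:key}.

We turn to the last claim.
If $\beta=0$, then $\cG_n/a_n\to0$.
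If $\beta\ge1$, then up to $O(1/n)$ in norm, $n^{-\beta}\cG_n$ consists of the scalar matrices $\big(n^{-1}\lambda_i^{j-l}k(j/n,l/n)\big)_{j,l}$, one for each block with $\beta_i=\beta$.
Here $k(x,x')=(x-x')^{\beta-1}/(\beta-1)!$ for $x\ge x'$, and $k(x,x')=0$ otherwise.
Approximate $k$ in $L^2$ by a polynomial, and estimate the error in the Frobenius norm by Riemann sums.
Together with~\eqref{eq:inv} and Lemma~\ref{lm:model}(c), this shows the following.
For each $\eps>0$ there are finitely many profiles $v_l,v_l'$ such that, along our sequence,
\[
\limsup\Big\|a_n^{-1}M_n^{-1}-\sum_lv_l(v_l')^*\Big\|\le\eps.
\]
The norm of the sum is a continuous function of the Gram matrices of the $v_l$ and of the $v_l'$, so it converges.
Since $\eps$ is arbitrary, $\|M_n^{-1}\|/a_n$ converges.
So does $\|M_n\|$, by Theorem~\ref{th:known}.
\end{proof}

\subsection{Determinants with or without zeros on $\bT$}

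The following is our main result.

\begin{theorem}\label{th:main}
Let $A$ be rational without poles on $\bT$, let $\det A\not\equiv0$, and let $M_n$ be given by~\eqref{eq:M}.
Let $\cN$ be a class on which $M_n$ is not eventually singular.
Then $M_n$ is invertible for all large $n\in\cN$, and there exist numbers
\[
\nu\in\tfrac12\bZ,\qquad\gamma=\prod_{j=1}^d|z_j|^{e_j}\ge1\quad\text{with } e_j\in\{-1,0,1\},
\]
a trigonometric polynomial $\tau\not\equiv0$ on $\bT^p$, and a continuous function $\Psi:\{\tau\ne0\}\to(0,\infty)$ with the following properties.
\begin{enumerate}[(a)]
\item For each $\eps>0$, as $n\to\infty$ in $\cN$ subject to $|\tau(\omega^n)|\ge\eps$,
\begin{equation}\label{eq:main}
\kappa(M_n)=\Psi(\omega^n)\,n^\nu\gamma^n\,(1+o(1)).
\end{equation}
In particular, \eqref{eq:main} holds as $n\to\infty$ in $\cN$ outside a set of density zero.
\item If $S,q,C_1,C_2$ have algebraic coefficients, then $\kappa(M_n)^{1/n}\to\gamma$ along all of $\cN$.
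\end{enumerate}
\end{theorem}

\begin{proof}
By the Cauchy--Binet formula, a determinant $\det(C+C'XC'')$ is a linear combination of the minors of $X$, including the empty minor.
The coefficients are polynomials in the entries of $C,C',C''$.
Hence each minor of $\cB_n$ is a fixed linear combination of minors of $(J_-\oplus J\oplus J_+)^n$.
The latter are entries of the $n$th powers of the compound matrices.
So each minor of $\cB_n$ is an exponential polynomial whose bases are products of eigenvalues of $J_-\oplus J\oplus J_+$ with distinct indices.

By Lemma~\ref{lm:exp}, $\det\cB_n$ has finitely many zeros in $\cN$, and
\[
\det\cB_n=n^{j_0}\gamma_0^n\big(\tau_0(\omega^n)+o(1)\big).
\]
Consider the array $Y_n=(\det\cB_n)\,(n^\beta,Z_n)$.
Each of its entries is a power of $n^{1/2}$ times a linear combination of minors of $\cB_n$.
Selecting the largest scale among these entries, we get
\[
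Y_n=n^{j_1}\gamma_1^n\big(Y(\omega^n)+o(1)\big)
\]
with $j_1\in\frac12\bZ$ and a nonzero array $Y$ of trigonometric polynomials.
Put $\gamma=\gamma_1/\gamma_0$, $\nu=j_1-j_0$, and $a_n=n^\nu\gamma^n$.
Let $\tau$ be the product of $\tau_0$ and a nonzero entry of $Y$.
By Lemma~\ref{lm:model}(a), $\gamma$ has the stated form.
Since $n^\beta\det\cB_n$ is an entry of $Y_n$, either $\gamma>1$, or $\gamma=1$ and $\nu\ge\beta$.

Let $\tau(\zeta)\ne0$, and let $n\to\infty$ in $\cN$ so that $\omega^n\to\zeta$.
Such sequences exist by equidistribution.
Then all $\lambda_i^n$ converge, and $(n^\beta,Z_n)/a_n\to Y(\zeta)/\tau_0(\zeta)\ne0$.

Suppose first that $(\gamma,\nu)\ne(1,0)$, so that $a_n\to\infty$.
By Lemma~\ref{lm:key}, $\kappa(M_n)/a_n$ has a limit $\Psi(\zeta)\in(0,\infty)$.
Merging two such sequences shows that the limit depends only on $\zeta$.
If $\zeta_l\to\zeta$, choose $n_l\to\infty$ in $\cN$ with $|\omega^{n_l}-\zeta_l|<1/l$ and $|\kappa(M_{n_l})/a_{n_l}-\Psi(\zeta_l)|<1/l$.
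It follows that $\Psi(\zeta_l)\to\Psi(\zeta)$, so $\Psi$ is continuous.
Now~\eqref{eq:main} follows from the compactness of $\{|\tau|\ge\eps\}$.

If $(\gamma,\nu)=(1,0)$, then $u=0$.
In that case $\cB_n$ converges, and $Z_n=\cB_n^{-1}$ is bounded along a subsequence.
So the limit of $\cB_n$ is invertible and $\{M_n\}$ is stable.
Theorem~\ref{th:known} gives~\eqref{eq:main} with a constant $\Psi$.

The zero set of $\tau$ has measure zero.
Hence the upper density of $\{n\in\cN:|\tau(\omega^n)|<\eps\}$ tends to zero with $\eps$.
Thus $\kappa(M_n)/(\Psi(\omega^n)a_n)$ converges to $1$ in density, which is equivalent to convergence outside a set of density zero.

Finally, $\kappa(M_n)\asymp\|Y_n\|/|\det\cB_n|$.
Part (b) follows by applying the last claim of Lemma~\ref{lm:exp} to $\det\cB_n$ and to the entries of $Y_n$.
\end{proof}

\begin{remark}
For $a(t)=t+t^{-1}-2\cos\vartheta$ with $0<\vartheta<\pi$, the eigenvalues of $T_n(a)$ are $2\cos\frac{\pi j}{n+1}-2\cos\vartheta$.
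Hence $\kappa(T_n(a))\asymp n/|\sin(n+1)\vartheta|$.
Rational values of $\vartheta/\pi$ show that classes are needed.
For suitable Liouville numbers $\vartheta/\pi$, a subsequence grows faster than any prescribed sequence.
So the exceptional set cannot be dropped from the polynomial upper bounds below, and (b) fails without the hypothesis of algebraicity.
\end{remark}

The next result replaces the unspecified exponential factor in~\cite[Theorem~3.2]{BBFGS} by an explicit one and admits zeros on $\bT$.

\begin{theorem}\label{th:upper}
There are constants $c,C>0$ such that, for all large $n$,
\[
c\,n^\beta\le\kappa(M_n)\le C\,n^{\beta+D}\,\frac{G^n}{|\det M_n|}.
\]
\end{theorem}

\begin{proof}
By Lemmas~\ref{lm:model} and~\ref{lm:key}, it suffices to prove that $Y_n=O(n^{\beta+D})$.
By Cramer's rule, an entry of $(\det\cB_n)Z_n$ is, apart from its weights, the determinant of $\cB_n$ with one column replaced by a fixed vector $v$.

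The weight $n^{h_b}$ occurs only if the replaced column is the column $b$ of the middle group.
Then the determinant does not depend on the column $b$ of $J^n$.
The weight $n^{h'_a}$ occurs only if $v=\binom{0}{R_0e_a}$.
Then the determinant does not depend on the row $a$ of $J^n$, as is seen by subtracting multiples of $v$ from the other columns.
So the determinant is a linear combination, with bounded coefficients, of minors of $J^n$ that avoid this column and this row.

Take a nonzero minor of this kind, with row set $I$ and column set $I'$.
In each block the two sets have equally many elements.
The modulus of the minor is a constant times $n$ to the power $\sum_{I'}h-\sum_Ih$.
Fix a block $i$, containing $k$ elements of each set.
Let $x=1$ if the weight $n^{h_b}$ occurs with $b$ in this block, and let $x=0$ otherwise.
Define $x'$ in the same way for $n^{h'_a}$.
In this block $-h=h'-\beta_i$, and $l$ distinct values of $h$, or of $h'$, have a sum of at most $l\beta_i-l^2/2$.
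Including the weights, the block therefore contributes to the exponent at most
\[
\frac{(k+x)(\beta_i-k-x)+(k+x')(\beta_i-k-x')}{2}+\frac{x+x'}{2}\beta_i
\le\Big\lfloor\frac{\beta_i^2}4\Big\rfloor+\frac{x+x'}2\beta .
\]
The sum over all blocks is at most $D+\beta$.
Without weights, the same argument gives $\det\cB_n=O(n^D)$.
\end{proof}

\subsection{Polynomial or exponential growth}

Let $\cB_n^0$ and $Z_n^0$ result from $\cB_n$ and $Z_n$ by replacing $J_\pm^n$ with zero, and put $\Delta(n)=\det\cB_n^0$.
This is an exponential polynomial with unimodular bases.
For some $\alpha>0$,
\begin{equation}\label{eq:close}
\|\cB_n-\cB_n^0\|=O(\e^{-\alpha n}),\qquad \det\cB_n=\Delta(n)+O(\e^{-\alpha n}).
\end{equation}

\begin{lemma}\label{lm:red}
Suppose $\Delta\not\equiv0$.
Then $0\le\mu\le u$, and there are a $u\times\mu$ matrix $K$, a $\mu\times u$ matrix $R'$, and a constant $c\ne0$ such that
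\[
\Delta(n)=c\det(R'J^nK).
\]
Fix $\eps>0$. As $n\to\infty$ subject to $|\Delta(n)|\ge\eps$, we have $Z_n-Z_n^0\to0$ and
\begin{equation}\label{eq:red}
\kappa(M_{n+2w})\asymp n^\beta+\|n^H\Gamma_nn^{H'}\|,\qquad\Gamma_n=K(R'J^nK)^{-1}R'.
\end{equation}
For $\mu=0$, the empty determinant is $1$ and $\Gamma_n=0$.
\end{lemma}

\begin{proof}
Some $\cB_n^0$ is invertible, so $L_-$ and $R_+$ are injective.
Counting their columns gives $0\le\mu\le u$.
Fixed row operations within $L$ and within $R$ turn $\cB_n^0\xi=(g_L,g_R)$ into
\[
\xi^-+L''\xi^0=g_L'',\qquad L'\xi^0=g_L',\qquad R'J^n\xi^0=g_R',\qquad R''J^n\xi^0+\xi^+=g_R''.
\]
Here $L'$ and $R'$ are surjective and have $u-\mu$ and $\mu$ rows.
Let the columns of $K$ be a basis of $\ker L'$.
This gives the formula for $\Delta$.

If $|\Delta(n)|\ge\eps$, then $(\cB_n^0)^{-1}$ is polynomially bounded, and~\eqref{eq:close} yields $Z_n-Z_n^0\to0$.
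The columns of $Z_n^0$ are the vectors $(\xi^-,n^H\xi^0,\xi^+)$ for certain right-hand sides of norm $O(n^\beta)$.
Since $\|\xi^0\|+\|J^n\xi^0\|\le C\|n^H\xi^0\|$, we may omit $\xi^\pm$ when estimating $n^\beta+\|Z_n^0\|$.
If $L'\eta=g_L'$ and $R'\eta'=g_R'$, then
\[
\xi^0=\eta+\Gamma_n(\eta'-J^n\eta).
\]
For the last group of columns we take $\eta=0$ and let $\eta'$ run through the columns of $n^{H'}$.
This produces $n^H\Gamma_nn^{H'}$.
For the other columns, $\eta$ and $\eta'$ are fixed and $n^{-H'}(\eta'-J^n\eta)$ is bounded.
So these columns are dominated by the right-hand side of~\eqref{eq:red}.
\end{proof}

\begin{theorem}\label{th:dich}
Let $A$ and $M_n$ be as in Theorem~\ref{th:main}. On each class $\cN$, exactly one of the following holds.
\begin{itemize}
\item[{\rm(E)}] $G^{-n}\det M_n\to0$, and there are $c,\alpha>0$ such that $\kappa(M_n)\ge c\e^{\alpha n}$ for all $n\in\cN$.
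\item[{\rm(P)}] $G^{-n}\det M_n\not\to0$, and Theorem~\ref{th:main} holds with $\gamma=1$ and an integer $\nu$ satisfying
\[
\beta\le\nu\le\beta+D.
\]
\end{itemize}
If $\mu<0$ or $\mu>u$, then {\rm(E)} holds on every class.
\end{theorem}

\begin{proof}
Suppose $\Delta$ is eventually zero on $\cN$.
By~\eqref{eq:close}, $\det\cB_n\to0$, and the smallest singular value of $\cB_n$ is $O(\e^{-\alpha n})$.
Since $\|Z_n\|\ge\|\cB_n^{-1}\|$, we obtain (E).
By Lemma~\ref{lm:red}, this is the case whenever $\mu\notin[0,u]$.

Otherwise apply Lemma~\ref{lm:exp} to $\Delta(n)$ and to those entries of $\Delta(n)\Gamma_n=cK\adj(R'J^nK)R'$ that are not eventually zero on $\cN$.
All bases are unimodular.
Let $\omega^n$ tend to a point at which none of the resulting trigonometric polynomials vanishes.
Along this sequence $|\Delta(n)|$ is bounded away from zero.
Hence so is $G^{-n}|\det M_n|$, and Theorem~\ref{th:main} applies to $\cN$.
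We may assume that $\tau$ does not vanish at the chosen point either.

Along the sequence, each entry of $\Gamma_n$ is zero or has the exact order of an integer power of $n$.
The numbers $h_b+h_a'$ are integers.
Comparing~\eqref{eq:red} with~\eqref{eq:main} gives $\gamma=1$ and $\nu\in\bZ$.
The bounds for $\nu$ follow from Theorem~\ref{th:upper}.
\end{proof}

The proof shows that the alternative is decided by the determinant $\Delta(n)$, whose order is fixed.
If $\beta=1$, then $D=0$, and (P) forces $\nu=1$.
In the following situations there is no exceptional set.

\begin{theorem}\label{th:all}
Suppose {\rm(P)} holds on a class $\cN$.
\begin{enumerate}[(a)]
\item If $\mu=0$ or $\mu=u$, then $\kappa(M_n)\asymp n^\beta$ for all large integers $n$.
\item If all quotients of zeros of $\det A$ on $\bT$ are roots of unity, then $\kappa(M_n)/n^\nu$ has a finite positive limit along $\cN$. If there is just one distinct zero on $\bT$, the limit exists along all integers.
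\item If $r=1$, then $\nu=\beta$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) In both cases $|\Delta(n)|$ is a nonzero constant.
We have $\Gamma_n=0$ or $\Gamma_n=J^{-n}$, and $n^HJ^{-n}n^{H'}=O(n^\beta)$.
Now use~\eqref{eq:red}.

(b) For $u=0$, use (a) and Theorem~\ref{th:known}.
Otherwise let $t_0\in\bT$ be a zero.
The unitary similarity by $\diag(t_0^jI)$ preserves the form~\eqref{eq:M} and replaces $A(t)$ with $A(t_0t)$.
After this change, $\lambda_i^Q=1$ for all $i$, with the original $Q$.
So on $\cN$ the matrix $J^n$ is a polynomial in $n$, and $\Delta$ is a nonzero polynomial.
Thus $Z_n-Z_n^0\to0$, and each entry of $Z_n^0$ is a rational function of $n$ times a power of $n^{1/2}$.
Consequently $(n^\beta,Z_n)/n^{\nu'}$ has a nonzero limit for some $\nu'\ge\beta\ge1$.
Lemma~\ref{lm:key} gives the assertion, and necessarily $\nu'=\nu$.
If there is just one zero, then all $\lambda_i=1$, and no restriction to a class is needed.

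(c) We may assume that $J=\exp\mathsf N_1$ and $\mu\ge1$.
Column operations on $K$ and row operations on $R'$ do not change $\Gamma_n$.
So assume that the last nonzero entry of the $j$th column of $K$ is $1$ and has position $b_j$, where $b_1<\dots<b_\mu$.
Assume likewise that the first nonzero entry of the $i$th row of $R'$ is $1$ and has position $a_i$, where $a_1<\dots<a_\mu$.
Then $(R'J^nK)_{ij}$ is zero for $b_j<a_i$, and otherwise it equals
\[
n^{b_j-a_i}\big(1/(b_j-a_i)!+O(1/n)\big).
\]
If $a_l>b_l$ for some $l$, all entries with $i\ge l\ge j$ vanish, and so $\Delta\equiv0$.
Hence $a_l\le b_l$ for all $l$.
This is P\'olya's condition from two-point interpolation, and it implies $\det\big(\binom{b_j}{a_i}\big)_{i,j}>0$; see~\cite{GV}.
The matrix of leading coefficients is therefore invertible, and the entry $(j,i)$ of $(R'J^nK)^{-1}$ is $O(n^{a_i-b_j})$.
It follows that $(\Gamma_n)_{ba}=O(n^{a-b})$, which means that $n^H\Gamma_nn^{H'}=O(n^\beta)$.
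\end{proof}

For $u=0$, Theorems~\ref{th:known}, \ref{th:dich}, and~\ref{th:all}(a) recover~\cite[Theorem~3.1]{BBFGS}.
The hypotheses of Theorems~3.8 and~3.9 of that paper imply $\mu>u$ and $\mu<0$, respectively, so these results are covered as well.

\subsection{Large exponents}

Theorem~\ref{th:all}(c) shows that the scalar exponent $\beta$ persists when there is only one partial multiplicity.
With two or more, it may fail.

\begin{theorem}\label{th:sharp}
Let $\beta\ge3$ be odd.
In each of the following cases there is a symbol $A(t)=A_{-1}t^{-1}+A_0+A_1t$ with blocks of size $u$ such that $\det A(t)=t^{-\mu}(1-t)^u$ and $\kappa(T_n(A))\asymp n^\nu$.
\begin{enumerate}[(a)]
\item The largest partial multiplicity is $\beta$, and $\nu=\beta+D$.
\item There are $r$ partial multiplicities, all equal to $\beta$, where $r\ge2$ is prescribed, and $\nu\ge\beta+(1-1/r)D$.
\end{enumerate}
For $r=2$, part {\rm(b)} gives $u=2\beta$ and $\nu>u^2/16$.
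\end{theorem}

\begin{proof}
\emph{Step 1: realization by a symbol.}
Let $J=\bigoplus\exp\mathsf N_i$, and let $K,R'$ be any matrices of sizes $u\times\mu$ and $\mu\times u$ for which $R'K$ is invertible.
With the projection $\Pi=K(R'K)^{-1}R'$, put
\begin{equation}\label{eq:real}
A(t)=(I-tJ)(I-\Pi+t^{-1}\Pi).
\end{equation}
This symbol has the stated determinant, and its partial multiplicities are the orders of the $\mathsf N_i$.

Given $x_1,\dots,x_n$, put $x_0=x_{n+1}=0$ and $y_j=(I-\Pi)x_j+\Pi x_{j+1}$ for $0\le j\le n$.
The map $x\mapsto y$ is a bijection onto $\{y:y_0\in\im K,\ R'y_n=0\}$, and it is uniformly bounded together with its inverse.
The equation $T_n(A)x=f$ becomes $y_j-Jy_{j-1}=f_j$.
If $R'J^nK$ is invertible, the unique solution is $y_j=(\cG_nf)_j-J^j\Gamma_n(\cG_nf)_n$.
This is the analogue of~\eqref{eq:inv} with $n^H\Gamma_nn^{H'}$ in place of $Z_n$.
The proof of~\eqref{eq:key} therefore gives
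\[
\kappa(T_n(A))\asymp n^\beta+\|n^H\Gamma_nn^{H'}\|.
\]
Since $\Gamma_n$ is rational in $n$, the right-hand side is $\asymp n^\nu$ for some $\nu$.
Theorem~\ref{th:dich} gives $\nu\le\beta+D$.

\emph{Step 2: a choice of $K$ and $R'$.}
Identify the $i$th block with the space $\cP_i$ of polynomials of degree less than $\beta_i$, with the coordinates $p^{(a)}(0)$.
Then $J$ is the translation $p(x)\mapsto p(x+1)$.
Choose subspaces $\cU_i\subset\cP_i$ of dimensions $k_i<\beta_i$ and polynomials $g_i\in\cP_i$.
With $\Wr$ denoting the Wronskian, formed with a basis of $\cU_i$, put
\[
\phi_i=\frac{\Wr(\cU_i,g_i)}{\Wr(\cU_i)},\qquad\phi=\sum_i\phi_i .
\]
We shall always have $\beta_1=\beta=2k+1$, $k_1=k$, $\phi_1(\infty)\in\bC\setminus\{0\}$, and $\phi\not\equiv0$.
Let $\im K$ consist of the tuples $(p_i)$ with $p_i\in\cU_i+sg_i$ for a common $s\in\bC$.
Let $R'$ list the numbers $p_i^{(a)}(0)$ with $a<k_i$, followed by $\sum_ip_i^{(k_i)}(0)$.

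For large $n$, exactly one $p_i\in\cU_i+sg_i$ vanishes to order at least $k_i$ at $n$.
Expanding $\Wr(\cU_i,p_i)(n)$ along its last column gives $p_i^{(k_i)}(n)=s\phi_i(n)$.
Thus $R'J^nK$ is invertible for large $n$.
After translating all polynomials by a large integer, $R'K$ is invertible too.

The tuple $p=\Gamma_ne_{(1,k)}$ corresponds to $s=1/\phi(n)$, so $p_1^{(k)}(n)=\phi_1(n)/\phi(n)$.
By Taylor's formula, $n^{k+1/2}|p_1^{(k)}(n)|\le C\|n^Hp\|$.
Since $h'_{(1,k)}=k+\frac12$, we get $\|n^H\Gamma_nn^{H'}\|\ge cn^\beta/|\phi(n)|$.
Hence
\begin{equation}\label{eq:order}
\phi(x)=O(x^{-m})\ \text{ as }x\to\infty\qquad\Longrightarrow\qquad\nu\ge\beta+m.
\end{equation}

\emph{Step 3: the Wronski map.}
Put $e=k(k+1)=\lfloor\beta^2/4\rfloor$.
For $c=(c_{il})\in\bC^e$, let $\cU_c$ be spanned by the polynomials $x^{k+i}+\sum_{l=0}^kc_{il}x^l$, $1\le i\le k$, and let $F_c$ be their Wronskian.
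It has degree $e$, and its leading coefficient does not depend on $c$.

The map from $c$ to the other $e$ coefficients of $F_c$ is onto and has finite fibers.
This is a special case of a result of Eisenbud and Harris~\cite{EH}, and here is the short argument.
The map is weighted homogeneous, with the positive weight $k+i-l$ for $c_{il}$.
Let $o_1<\dots<o_k\le2k$ be the orders of vanishing at $0$ that occur in $\cU_c$.
Then $F_c$ vanishes at $0$ to order $\sum o_i-\binom k2$.
This equals $e$ only if $o_i=k+i$ for all $i$, that is, only if $c=0$.
So the map is proper, and a proper polynomial self-map of $\bC^e$ is finite and onto.

Choose $c^0$ so that $F=F_{c^0}$ has simple zeros.
At such a zero $x_0$,
\[
\Wr\big(\cU_{c^0},(x-x_0)^{k-1}\big)(x_0)=\pm(k-1)!\,F'(x_0)\ne0.
\]
Every polynomial of degree at most $2k$ is congruent modulo $\cU_{c^0}$ to one of degree at most $k$.
Hence, for a generic $g$ of degree $k$, the polynomial $\Wr(\cU_{c^0},g)$ is prime to $F$.
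Fix such a $g$, and put $V_c=\Wr(\cU_c,g)$ and $V=V_{c^0}$.
The polynomial $V_c$ also has degree $e$ and a leading coefficient independent of $c$.

\emph{Step 4: proof of (a).}
Solve $VF_1+V_1F=1$ in polynomials with $\deg F_1<e$.
After adding a large multiple of $(F,-V)$ to $(F_1,V_1)$, both polynomials have degree $e$, and $F_1$ has simple zeros $x_1,\dots,x_e$.
Write $V_1/F_1=b_0-\sum_jb_j/(x-x_j)$.
In Step~2 use
\begin{itemize}
\item one block of order $\beta$ with the data $(\cU_{c^0},g)$,
\item $e$ blocks of order $2$ with the data $(\spn\{x-x_j\},b_j)$,
\item one block of order $1$ with the data $(\{0\},b_0)$.
\end{itemize}
Then $D=2e$ and $\phi=V/F+V_1/F_1=1/(FF_1)=O(x^{-2e})$.
Now apply~\eqref{eq:order}.

\emph{Step 5: proof of (b).}
Use the data $(\cU_{c^i},g)$ for $1\le i\le r-1$, and $(\cU_{c^0},(1-r)g)$ for the last block.
Then $D=re$ and
\[
\phi=\sum_{i=1}^{r-1}\frac{V_{c^i}}{F_{c^i}}-(r-1)\frac VF,\qquad\phi(\infty)=0.
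\]
Put $m=(r-1)e$.
The coefficients of $x^{-1},\dots,x^{-(m-1)}$ in the expansion of $\phi$ at infinity are $m-1$ polynomials in $(c^1,\dots,c^{r-1})\in\bC^m$.
They vanish at $(c^0,\dots,c^0)$.
There are fewer equations than unknowns, so this common zero is not isolated.

We claim that $\phi\not\equiv0$ at all other points near $(c^0,\dots,c^0)$.
Near a zero $x_0$ of $F$, each $V_{c^i}/F_{c^i}$ has exactly one pole, and its residue is close to the nonzero residue of $V/F$.
The residue of $\phi$ at $x_0$ can therefore vanish only if all these $r-1$ poles lie at $x_0$.
Thus $\phi\equiv0$ forces $F_{c^i}=F$ for all $i$, and then $c^i=c^0$ because the fibers are finite.
Consequently, there is a choice with $0\not\equiv\phi=O(x^{-m})$, and~\eqref{eq:order} completes the proof.
\end{proof}

\begin{remark}
A small example is~\eqref{eq:real} with
\[
J=\begin{pmatrix}1&1&1/2&0\\0&1&1&0\\0&0&1&0\\0&0&0&1\end{pmatrix},\quad
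K=\begin{pmatrix}-1&0\\0&1\\2&0\\0&1\end{pmatrix},\quad
R'=\begin{pmatrix}1&0&0&0\\0&1&0&1\end{pmatrix}.
\]
Here $R'J^nK=\left(\begin{smallmatrix}n^2-1&n\\2n&2\end{smallmatrix}\right)$ and $\phi=-2/(x^2-1)$.
We have $\det A(t)=t^{-2}(1-t)^4$, and $A^{-1}$ has a pole of order $3$ at $t=1$, but $\kappa(T_n(A))\asymp n^5$.
\end{remark}

\section{Finite block Toeplitz band matrices}\label{sec:band}

Let $A(t)=t^{-k}S(t)$ with $\det S\not\equiv0$.
Following~\cite{AB,BBFGS}, we call $S$ of \emph{type} $(s,u,\ell)$ if $\det S$ has $s$ zeros inside $\bT$, $u$ zeros on $\bT$, and $\ell$ zeros outside $\bT$.
Then $\mu=kN-s$.
The next theorem extends~\cite[Theorem~4.2]{BBFGS}, which concerns $k=0$, to every $k$.

\begin{theorem}\label{th:band}
Let $S$ be of type $(s,u,\ell)$.
\begin{enumerate}[(a)]
\item If $kN<s$ or $kN>s+u$, then $\kappa(T_n(A))\ge c\e^{\alpha n}$ for all $n$, with $c,\alpha>0$.
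\item If $kN=s$, take $\theta<1$, and if $kN=s+u$, take $\theta>1$, in either case sufficiently close to $1$. If $T(A_\theta)$ and $T(\widetilde{A_\theta})$ are invertible, then $\kappa(T_n(A))\asymp n^\beta$. Otherwise $\kappa(T_n(A))\ge c\e^{\alpha n}$ for all $n$.
\item If $s<kN<s+u$, then on each class the growth is at least exponential, or it is given outside a set of density zero by~\eqref{eq:main} with $\gamma=1$ and an integer $\nu\in[\beta,\beta+D]$.
\end{enumerate}
\end{theorem}

\begin{proof}
Parts (a) and (c) are contained in Theorem~\ref{th:dich}.
In (b), $\det A_\theta$ has no zeros on $\bT$ and has winding number zero.
By Jensen's formula, $G(A_\theta)=G(A)$.
Moreover,
\begin{equation}\label{eq:sim}
T_n(A_\theta)=\diag(\theta^jI)\,T_n(A)\diag(\theta^{-j}I).
\end{equation}
So the sequence $G^{-n}\det T_n$ is the same for $A$ and $A_\theta$.
By Theorems~\ref{th:dich} and~\ref{th:all}(a), applied to $A_\theta$, it fails to tend to zero exactly if $\{T_n(A_\theta)\}$ is stable.
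By Theorem~\ref{th:known}, this means that the two operators are invertible.
Now apply Theorems~\ref{th:dich} and~\ref{th:all}(a) to $A$.
\end{proof}

For $N=2$ and $k=1$, the type $(2,2,1)$ falls under (b).
The type alone does not guarantee polynomial growth: for $S=\diag((t^2-1)(t-2),t^2)$, all the matrices are singular.

The similarity~\eqref{eq:sim}, a standard tool of the scalar theory~\cite{BG05}, often identifies $\gamma$ as well.

\begin{proposition}\label{pr:rate}
Suppose $T(A_{\theta_0})$ and $T(\widetilde{A_{\theta_0}})$ are invertible for some $\theta_0>0$.
Let $(\theta_1,\theta_2)\subset(0,\infty)$ be the largest open interval around $\theta_0$ that contains no $|z_j|$.
Then
\[
\lim_{n\to\infty}\kappa(T_n(A))^{1/n}=\max(1,\theta_1,1/\theta_2).
\]
\end{proposition}

\begin{proof}
As in the previous proof, $\{T_n(A_\theta)\}$ is stable for every $\theta\in(\theta_1,\theta_2)$.
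By~\eqref{eq:sim}, $\kappa(T_n(A))=O(\max(\theta,1/\theta)^n)$, which gives the upper bound.

Suppose $\theta_1>1$, and let $\theta<\theta_1$ be close to $\theta_1$.
Then $T(A_\theta)$ has positive index, so its kernel contains some $y\ne0$.
The vector $x=(\theta^{-j}y_j)$ satisfies $T(A)x=0$, and hence $\|T_n(A)P_nx\|=O(\theta^{-n})$.
This gives the lower bound.
If $\theta_2<1$, apply the same argument to the adjoint matrices.
\end{proof}

\section{Stability of space-time finite element methods}\label{sec:appl}

We now consider the pure block Toeplitz matrices associated in~\cite[Section~5]{BBFGS} with $C^1$ cubic splines.
Up to constant factors, they are the matrices $T_n(A)$ with
\begin{equation}\label{eq:iga}
A(t)=\begin{pmatrix}\varphi(t)&t\psi(t)\\ \psi(t)&t\varphi^*(t)\end{pmatrix},
\end{equation}
where, for certain numbers $a,b,c,d\in\bC$ and real $e$ listed below,
\[
\varphi(t)=at^{-1}+c+dt,\qquad\varphi^*(t)=\bar dt^{-1}+\bar c+\bar at,\qquad\psi(t)=bt^{-1}+e+\bar bt.
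\]
Thus $S=tA$ and $\det S=t^3(\varphi\varphi^*-\psi^2)$.
Put
\[
g(t)=t\big(a\varphi^*(t)-b\psi(t)\big),\qquad h(t)=b\varphi(t)-a\psi(t)=(bc-ae)+(bd-a\bar b)t.
\]

\begin{lemma}\label{lm:iga}
Let $S$ be of type $(2,2,1)$, with the zeros $0$ and $\lambda\ne0$ inside $\bT$.
If $(g(\lambda),h(\lambda))\ne0$ and $(\varphi^*(\lambda),\psi(\lambda))\ne0$, then $\kappa(T_n(A))\asymp n^\beta$.
\end{lemma}

\begin{proof}
Let $|\lambda|<\theta<1$.
The transpose of $T(\widetilde{A_\theta})$ is $T(A_\theta^\top)$.
Both $T(A_\theta)$ and $T(A_\theta^\top)$ have index zero.
By Theorem~\ref{th:band}(b), it suffices to show that they are injective.

A nonzero element of $\ker T(A_\theta)$ gives a function $x\not\equiv0$, analytic in $|t|<\theta$, such that $Ax$ contains only negative powers of $t$.
Thus
\[
A(t)x(t)=t^{-1}\hat A_{-1}x(0)=\xi t^{-1}(a,b)^\top,
\]
and $\xi\ne0$ because $\det A\not\equiv0$.
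Multiplying by $\adj A$ and setting $t=\lambda$ gives $g(\lambda)=h(\lambda)=0$, a contradiction.

For $T(A_\theta^\top)$ we obtain in the same way $A^\top x=\xi t^{-1}(1,0)^\top$ with $\xi\ne0$.
Then the first row $(t\varphi^*,-t\psi)$ of $\adj A$ vanishes at $\lambda$, which is also excluded.
\end{proof}

In the next two theorems, the implied constants may depend on the parameters.

\subsection{Wave equation and stabilized scheme}

The matrices $\widetilde{\mathbf K}_n^{(3,1)}(\rho,\delta)$ of~\cite{BBFGS} depend on a scaled spatial eigenvalue $\rho$ and a penalty parameter $\delta$.
The unstabilized scheme has $\delta=0$.
Put $\sigma=840\rho\delta$.
After multiplication by $560$, the symbol is~\eqref{eq:iga} with
\begin{gather*}
a=42+\rho-\sigma,\qquad b=210+9\rho-\sigma,\qquad c=80\rho+8\sigma,\\
d=210+53\rho+11\sigma,\qquad e=-672+128\rho-16\sigma .
\end{gather*}

\begin{theorem}\label{th:wave}
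For $\delta=0$,
\[
\kappa\big(\widetilde{\mathbf K}_n^{(3,1)}(\rho,0)\big)\asymp
\begin{cases}n&\text{if }\rho\in(0,168/17)\cup(10,42),\\ n^2&\text{if }\rho\in\{0,168/17,10,42\}.\end{cases}
\]
For $\delta\ge17/1680$ and every $\rho>0$, we have $\kappa\big(\widetilde{\mathbf K}_n^{(3,1)}(\rho,\delta)\big)\asymp n$.
\end{theorem}

\begin{proof}
We have $\varphi\varphi^*-\psi^2=f(t+t^{-1})$, where $f$ is a real quadratic polynomial with the leading coefficient $ad-b^2$.
Expansion gives
\begin{align*}
ad-b^2&=-35280-1344\rho-28\rho^2+\sigma(672-24\rho-12\sigma)<0,\\
ac-be&=141120-17472\rho-1072\rho^2+\sigma(3024+200\rho-24\sigma),\\
a^2-b^2&=-(168+8\rho)(252+10\rho-2\sigma),\\
bc-ae&=28224+12096\rho+592\rho^2+\sigma(1680+136\rho-24\sigma),\\
f(-2)&=-96(70-7\rho+\sigma)(168-17\rho+2\sigma),\\
f(2)&=3360\rho(42-\rho+3\sigma),\\
f(6)&=12096\rho+3808\rho^2+96\sigma(532+171\rho-2\sigma).
\end{align*}
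The condition $\delta\ge17/1680$ means $2\sigma\ge17\rho$.
In all cases of the theorem, $f(-2)\le0\le f(2)$.
Equality occurs only for $\sigma=0$ and the four listed values of $\rho$, and then $f(6)\ge0$.
So $f$ has one root $y_1\in[-2,2]$ and one root $y_2>2$.
Hence the type is $(2,2,1)$, as was found in~\cite{BBFGS}, and $\lambda\in(0,1)$ satisfies $\lambda+1/\lambda=y_2$.

If $|y_1|<2$, the zeros on $\bT$ are simple and $\beta=1$.
At the four listed values there is a double zero at $1$ or $-1$.
There $A\ne0$, because $\varphi(1)=252+134\rho$ and $\varphi(-1)=26\rho-252$ do not vanish.
So $\beta=2$.

Since $d>|a|$ and $c\ge0$, we have $\varphi^*(\lambda)>0$.
By Lemma~\ref{lm:iga}, it remains to show that $h(\lambda)$ and
\[
g(\lambda)=(ad-b^2)+(ac-be)\lambda+(a^2-b^2)\lambda^2
\]
are not both zero.

\smallskip\noindent
\textbf{Case} $\sigma\le84+8\rho$.
The number $bc-ae$ is concave in $\sigma$.
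It is positive at $\sigma=0$ and equals $4704\rho+144\rho^2$ at $\sigma=84+8\rho$.
Since also $b(d-a)>0$, we get $h(\lambda)>0$.

\smallskip\noindent
\textbf{Case} $84+8\rho\le\sigma\le210+9\rho$.
Here $f(6)>0$, so $\lambda<1/5$.
The formulas above give
\begin{gather*}
ad-b^2\le-35280-\sigma(336+120\rho),\qquad ac-be\le141120+\sigma(1008+8\rho),\\
a^2-b^2\le\sigma(336+16\rho).
\end{gather*}
Adding the right-hand sides with the weights $1$, $1/5$, $1/25$ gives a negative number.
Hence $g(\lambda)<0$.

\smallskip\noindent
\textbf{Case} $\sigma\ge210+9\rho$.
Here $a<0$, $b\le0$, and $e<0$.
So $\psi(\lambda)<0$, and $g(\lambda)=\lambda(a\varphi^*(\lambda)-b\psi(\lambda))<0$.
\end{proof}

For $\delta=0$ and all other $\rho>0$, the growth is at least exponential by~\cite[Corollary~5.7]{BBFGS}.

\subsection{Schr\"odinger equation}

After multiplication by $80\mi$, the matrices $\widetilde{\mathbf S}_n^{(3,1)}(\rho)$ of~\cite{BBFGS} have the symbol~\eqref{eq:iga} with
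\[
a=6-\mi\rho,\quad b=30-7\mi\rho,\quad c=-24\mi\rho,\quad d=30+25\mi\rho,\quad e=-96.
\]

\begin{theorem}\label{th:schr}
For every $\rho>0$, we have $\kappa\big(\widetilde{\mathbf S}_n^{(3,1)}(\rho)\big)\asymp n$.
\end{theorem}

\begin{proof}
We have $\varphi\varphi^*-\psi^2=-24(v_2t^2+v_1t+v_0+\bar v_1t^{-1}+\bar v_2t^{-2})$ with
\[
v_2=30-\rho^2+10\mi\rho,\qquad v_1=24\rho^2-240-80\mi\rho,\qquad v_0=420-46\rho^2.
\]
The expression in parentheses vanishes at $t=1$, with the derivative $-120\mi\rho\ne0$.
Its four zeros are symmetric under $t\mapsto1/\bar t$.
Their sum $-v_1/v_2$ has modulus greater than $5$, because
\[
|v_1|^2-25|v_2|^2=551\rho^4-6120\rho^2+35100>0.
\]
So the zeros are two distinct points of $\bT$ and a pair $\lambda,1/\bar\lambda$ with $|\lambda|+1/|\lambda|>3$.
The type is thus $(2,2,1)$, with $\beta=1$ and $|\lambda|<1/2$.

The only zero $t_*$ of
\[
h(t)=24\big(24-7\rho^2-34\mi\rho+(30+7\rho^2+22\mi\rho)t\big)
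\]
satisfies
\[
|t_*|^2=\frac{576+820\rho^2+49\rho^4}{900+904\rho^2+49\rho^4}\in\Big[\frac{16}{25},1\Big).
\]
Hence $h(\lambda)\ne0$.
Moreover, $\bar b\varphi^*(\lambda)-\bar a\psi(\lambda)=\overline{h(1/\bar\lambda)}\ne0$, so $(\varphi^*(\lambda),\psi(\lambda))\ne0$.
Lemma~\ref{lm:iga} completes the proof.
\end{proof}

\section{Conclusions}\label{sec:end}

For rational symbols without poles on $\bT$ and with $\det A\not\equiv0$, we have obtained the following.
\begin{itemize}
\item On each class on which the matrices are not eventually singular, the condition numbers obey~\eqref{eq:main} outside a set of density zero, also in the presence of corner perturbations.
\item A determinant of fixed order separates polynomial from exponential growth. The polynomial exponent lies in $[\beta,\beta+D]$, and both ends occur.
\item The three pure block Toeplitz families of type $(2,2,1)$ in~\cite{BBFGS} have condition numbers of order $n$, except at four threshold values, where the order is $n^2$.
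\end{itemize}

Several questions remain.
In general, $\gamma$ and $\nu$ are read off from $Z_n$, and we have closed formulas only under additional hypotheses such as those of Theorem~\ref{th:all} and Proposition~\ref{pr:rate}.
The examples of Theorem~\ref{th:sharp} have blocks of size $u$, and we do not know the largest exponent for a fixed block size.
In Section~\ref{sec:appl} we have not evaluated $\Delta(n)$ for the spline matrices with their actual corner terms, and we have not proved estimates that are uniform in $\rho$.

\end{document}
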